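# EDGES OF SOLUTIONS TO VECTORIAL TOTAL VARIATION REGULARIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least-squares problems for vector-valued functions on a bounded, simply connected Lipschitz domain, regularized by the isotropic (Frobenius) total variation or by a variant of Huber type. If the adjoint of the forward operator takes values in the Lipschitz functions, every solution is the sum of a continuous $W^{1,1}$ function and a superposition of two-valued functions. In dimensions two to seven, its edges are disjoint $C^2$ hypersurfaces which do not end inside the domain, and both one-sided values are constant along each edge. For injective operators and a class of exact images that includes a junction of three non-collinear colours, the singular part of the gradient of the reconstructions tends to zero in the usual limit of vanishing noise and regularization.

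**Mathematics Subject Classification.** 26B30, 47A52, 49N45, 49N60, 49Q20.

## 1. INTRODUCTION

Total variation regularization, introduced by Rudin, Osher and Fatemi [19], is used because it permits discontinuous reconstructions. For images with $m$ colour channels on $\Omega\subset\mathbb R^n$, a standard form (see [7]) is

$$\min_{u\in BV(\Omega;\mathbb R^m)}\ \tfrac12\|Ku-z\|^2+\alpha|Du|(\Omega),\tag{1.1}$$

where matrices carry the Frobenius norm.

Ring [18] studied such problems, for $m=1$, through the Lebesgue decomposition $Du=\nabla u\,dx+D^su$. For deblurring in one dimension, with an injective analytic blur and data outside its range, he proved that only the singular part survives. In two dimensions he obtained a much weaker statement, for an anisotropic norm.

In this paper we describe both parts of the decomposition for all $n\ge2$ and $m\ge 1$. We assume that $\Omega$ is bounded, simply connected and Lipschitz, and that $K^*$ takes values in the Lipschitz functions. The results also cover the Huber functional.

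- The singular part $D^su$ is itself a gradient. Its potential is a superposition of two-valued functions, which we call steps (Theorem 1).
- The remaining $W^{1,1}$ function is continuous (Theorem 2).
- For $n\le7$, edges neither meet nor end inside $\Omega$, and the colour on either side of an edge is constant along the whole edge (Theorem 3).

Thus, for $n\le 7$, every discontinuity of a reconstruction is a step of a staircase. For colour images this can reverse Ring's one-dimensional conclusion. Suppose that the exact image consists of three sectors with non-collinear colours, so that its gradient is purely singular, and that $K$ is injective. Then the reconstructions converge to it under the usual parameter choice, while their singular parts tend to zero (Theorem 4).

For $m=1$ the level sets of a solution to (1.1) solve a prescribed mean curvature problem. This underlies the results of Caselles, Chambolle and Novaga [8] on jumps, of Jalalzai [13] on flat zones, and of De Castro, Duval and Petit [10] on the recovery of edges. The closest predecessors of Theorems 1–3 are the decompositions of scalar functions of least gradient by Górny [12] and Backus [4], which also rest on level sets.

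That method is not available for $m\ge2$, or for the Huber functional. In these cases Chambolle and Łasica [9] proved that denoising creates no new jumps. Absence of a singular part is known under ellipticity conditions that exclude both total variation and the Huber functional; see Beck and Schmidt [5]. Bredies, Iglesias and Walter [6] showed that the unit ball of the vectorial total variation has extreme points other than steps, among them functions with three values and $x/|x|$. To our knowledge, no description of the singular part was available for colour deblurring, even in the plane.

Our starting point is a second-order estimate for the direction of $Du$. It comes from averaging inner variations, an idea used by Valkonen [22] and in [9]. A related regularity property of minimizing currents is studied by Katzourakis and Moser [14].

Section 2 collects facts about $BV$. Section 3 formulates the problem and derives the basic estimates. Sections 4 and 5 treat the singular and the absolutely continuous part. Section 6 describes the edges, and Section 7 contains the application to deblurring.

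## 2. THE SPACE $BV(\Omega;\mathbb R^m)$

Throughout, $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded, simply connected Lipschitz domain, and $\operatorname{Per}$ is the perimeter in $\Omega$. We refer to [3] for the basic theory of $BV$.

For $u\in BV(\Omega;\mathbb R^m)$ we write
$$\mu=|Du|=\mu^a+\mu^s,\qquad Du=\Lambda\mu,\qquad |\Lambda|=1 .$$
The rows $\Lambda^i$ of a matrix are regarded as $1$-forms. A matrix-valued measure is *closed* if its rows are curl-free in the sense of distributions.

For a continuous function $g$ on $\mathbb R^m$, let $\bar g=g(u)$ at points of approximate continuity of $u$, and $\bar g=\int_0^1g(u^-+t(u^+-u^-))\,dt$ at jump points.

We use the following known results.

**Proposition 1.**

1. *Every closed finite $\mathbb R^{m\times n}$-valued measure on $\Omega$ is the gradient of a function in $BV(\Omega;\mathbb R^m)$.*
2. *(Chain rule [3, Th. 3.96].) If $\Psi$ is $C^1$ and Lipschitz, then $D(\Psi(u))=\overline{\nabla\Psi}\,Du$.*
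3. *(Alberti [2].) The matrix $\Lambda$ has rank one $\mu^s$-almost everywhere.*
4. *(Choquet [17].) Every point of a compact convex subset of a Banach space is the barycentre of a probability measure concentrated on its extreme points.*
5. *([15, Ths. 21.8 and 28.1] and Schauder theory.) Let $n\le7$, let $h$ be Lipschitz, and let $E$ minimize $\operatorname{Per}(F)-\int_Fh$ among all $F\subset\Omega$. Then $\operatorname{spt}D1_E$ is empty or a relatively closed $C^2$ hypersurface without boundary in $\Omega$. It has mean curvature $h$, and $E$ lies locally on one side of it.*

Let $\rho(x)=c\exp(-1/(1-|x|^2))$, $|x|<1$, be the standard mollifier. Note that $|\nabla\rho|^2/\rho$ is bounded. A subscript $\delta$ on a $BV$ function or a measure denotes convolution with $\rho_\delta=\delta^{-n}\rho(\cdot/\delta)$, after extension by zero. We define the local mean and variance of $\Lambda$ by
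$$\Lambda_\delta=\frac{\nabla u_\delta}{\mu_\delta},\qquad V_\delta(x)=\int|\Lambda(y)-\Lambda_\delta(x)|^2\rho_\delta(x-y)\,d\mu(y),$$
both being zero where $\mu_\delta=0$. At distance greater than $\delta$ from $\partial\Omega$, expanding the squares gives
$$V_\delta=\mu_\delta(1-|\Lambda_\delta|^2)\le2(\mu_\delta-|\nabla u_\delta|),\tag{2.1}$$
$$\iint|\Lambda(y)-\Lambda(y')|^2\rho_\delta(x-y)\rho_\delta(x-y')\,d\mu(y)\,d\mu(y')=2\mu_\delta(x)V_\delta(x).\tag{2.2}$$

## 3. PROBLEM FORMULATION AND CONSEQUENCES OF OPTIMALITY

The following assumptions hold for the rest of the paper.

**(F)** The function $f:[0,\infty)\to[0,\infty)$ is convex, $f'$ is locally Lipschitz on $(0,\infty)$, and for some $c_0\ge0$,
$$t-c_0\le f(t)\le t,\qquad tf''(t)\le c_0\ \text{ a.e.}$$

**(K)** $Y$ is a Hilbert space, $K:L^1(\Omega;\mathbb R^m)\to Y$ is bounded and linear, and $K^*y$ is Lipschitz for every $y\in Y$.

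Condition (F) holds for $f(t)=t$, with $c_0=0$, for the Huber function, and for $\sqrt{\beta^2+t^2}-\beta$. It implies $f(0)=0$ and $0\le f'\le1$. Condition (K) holds for convolution with any kernel in $H^1(\mathbb R^n)$, with $Y=L^2$, and for finitely many Fourier measurements. It excludes denoising.

We set
$$J(u;A)=\int_Af(|\nabla u|)\,dx+|D^su|(A),\qquad J(u)=J(u;\Omega).$$
The functional $J$ is lower semicontinuous in $L^1$. With $f^*$ the convex conjugate of $f$, we have for every Borel set $A$
$$J(u;A)=\sup\Big\{\int_A\lambda:dDu-\int_Af^*(|\lambda|)\,dx\ :\ \lambda\text{ Borel},\ |\lambda|\le1\Big\}.\tag{3.1}$$
Given $z\in Y$ and $\alpha>0$, we consider the problem
$$\text{minimize }\ \tfrac12\|Ku-z\|_Y^2+\alpha J(u)\ \text{ over }u\in BV(\Omega;\mathbb R^m).\tag{P}$$
The direct method gives a solution if $\ker K$ contains no non-zero constant, as in [18, Prop. 2].

**Proposition 2.** *Let $u$ solve (P). Then $\eta=K^*(z-Ku)/\alpha$ is Lipschitz, and $u$ minimizes*
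$$\mathcal F(v)=J(v)-\int_\Omega\eta\cdot v\,dx\quad\text{over }BV(\Omega;\mathbb R^m).$$

*Proof.* Compare $u$ with $u+s(v-u)$, use the convexity of $J$, divide by $s$ and let $s\downarrow0$. □

Until Section 7 we fix a Lipschitz function $\eta$ for which $\mathcal F$ attains its minimum. The word *minimizer* refers to $\mathcal F$. We also put
$$\mathcal F_1(\varphi)=|D\varphi|(\Omega)-\int_\Omega\eta\cdot\varphi\,dx,\qquad\mathcal C=\{\varphi:\mathcal F_1(\varphi)=0\}.$$

**Lemma 1.** *We have $\mathcal F_1\ge0$, and $\mathcal C$ is a convex cone containing the constants. If $u$ is a minimizer and $\varphi\in\mathcal C$, then $u+\varphi$ is a minimizer.*

*Proof.* Since $\mathcal F$ is bounded below and $\mathcal F(s\varphi)\le s\mathcal F_1(\varphi)$ for $s>0$, we have $\mathcal F_1\ge0$. In particular $\int\eta=0$. The rest follows from the sublinearity of $\mathcal F_1$ and from $\mathcal F(u+\varphi)\le\mathcal F(u)+\mathcal F_1(\varphi)$. □

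The elements of $\mathcal C$ are the minimizers for $f(t)=t$. Hence the next two lemmas apply to them with $c_0=0$.

**Lemma 2.** *Let $u$ be a minimizer, $B_{2r}\Subset\Omega$, $r\le1$, and $c\in\mathbb R^m$. Then, with $C=C(n,c_0,\|\eta\|_\infty)$,*
$$\operatorname*{ess\,sup}_{B_r}|u-c|+r^{1-n}|Du|(B_r)\le C\Big(r^{-n}\int_{B_{2r}}|u-c|\,dx+r\Big).\tag{3.2}$$

*Proof.* We may take $c=0$. Let $\psi:[0,\infty)\to[0,1]$ be smooth, non-decreasing, and constant near $0$ and near $\infty$. Put $\Psi(y)=\psi(|y|)y$. The matrix $\nabla\Psi(y)$ is symmetric, bounded, and at least $\psi(|y|)I$.

For a cut-off function $\zeta\ge0$, the chain rule gives
$$D(u-s\zeta\Psi(u))=(I-s\zeta\overline{\nabla\Psi})Du-s\Psi(u)\otimes\nabla\zeta\,dx .$$
For small $s>0$ the matrix in parentheses has operator norm at most $1-s\zeta\,\overline{\psi(|\cdot|)}$. We use minimality, the inequality $f(\theta t)\le\theta f(t)$ for $0\le\theta\le1$, and $f(t)\ge t-c_0$. This yields
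$$\int\zeta\,\overline{\psi(|\cdot|)}\,d|Du|\le C\int\psi(|u|)\big(|u||\nabla\zeta|+|u|\zeta+\zeta\big)dx.$$
The choice $\psi=1$ bounds the second term in (3.2).

Next apply the chain rule to $H(|u|)$, where $H'=\psi$, and let $\psi\uparrow1_{(k,\infty)}$. We get
$$\int\zeta\,d|D(|u|-k)_+|\le C\int_{\{|u|>k\}}\big(|u||\nabla\zeta|+|u|\zeta+\zeta\big)dx.$$
For $k\ge r$ put $k_i=k(2-2^{-i})$, $r_i=r(1+2^{-i})$ and $y_i=k^{-1}r^{-n}\int_{B_{r_i}}(|u|-k_i)_+$. On $\{|u|>k_{i+1}\}$ we have $r\le k\le|u|\le2^{i+2}(|u|-k_i)$. The Sobolev and Hölder inequalities therefore give $y_{i+1}\le C8^iy_i^{1+1/n}$. Thus $y_i\to0$ if $k=r+C'r^{-n}\int_{B_{2r}}|u|$ with $C'$ large. Hence $|u|\le2k$ in $B_r$. □

In particular $u$ is locally bounded, and locally uniformly in $x$,
$$\mu(B_r(x))\le Cr^{n-1},\qquad\mu_\delta(x)\le C/\delta.\tag{3.3}$$

**Lemma 3.** *Let $u$ be a minimizer and let $U\Subset\Omega$ be open. There is $C$ such that, for all small $\delta$,*
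$$\int_{U\cap\{\mu_\delta\ge2c_0\}}V_\delta\,dx\le C\delta^2.\tag{3.4}$$

*Proof.* Choose $\zeta\in C_c^\infty(\Omega)$ with $\zeta=1$ on $U$. For small $h\in\mathbb R^n$, the map $T_h(x)=x-\zeta(x)h$ is a diffeomorphism of $\Omega$. Put $u^h=u\circ T_h$, $A_h=(\nabla T_h)\circ T_h^{-1}$ and $j_h=\det\nabla T_h^{-1}$. A change of variables gives
$$J(u^h)=\int f(|\nabla u\,A_h|)\,j_h\,dy+\int|\Lambda A_h|\,j_h\,d\mu^s .$$
By (F), the second derivatives of $h\mapsto f(|\xi A_h|)j_h$ are bounded by $C|\xi|$. The same holds with $f(t)$ replaced by $t$. So $h\mapsto J(u^h)$ is of class $C^{1,1}$. Moreover,
$$\partial_{h_k}\int\eta\cdot u^h\,dx=-\int j_h\,(\zeta\eta)\circ T_h^{-1}\cdot dD_ku,$$
which is Lipschitz in $h$ because $\eta$ is Lipschitz. Since $\rho$ is even, it follows that
$$\int\mathcal F(u^h)\rho_\delta(h)\,dh\le\mathcal F(u)+C\delta^2\le\mathcal F(\hat u)+C\delta^2,\qquad\hat u=\int u^h\rho_\delta(h)\,dh.$$

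The linear terms on the two outer sides coincide. By (3.1),
$$J(\hat u;\Omega\setminus U)\le\int J(u^h;\Omega\setminus U)\rho_\delta(h)\,dh.$$
On $U$ we have $\hat u=u_\delta$. Therefore
$$\int_U\big(f(|\nabla u|)*\rho_\delta+\mu^s_\delta-f(|\nabla u_\delta|)\big)dx\le C\delta^2 .$$
By Jensen's inequality and $f'\le1$, the integrand is at least $f(\mu_\delta)-f(|\nabla u_\delta|)\ge0$. Where $\mu_\delta>0$, convexity bounds this from below by
$$\frac{f(\mu_\delta)}{\mu_\delta}\,(\mu_\delta-|\nabla u_\delta|).$$
Since $f(t)\ge t/2$ for $t\ge2c_0$, the claim follows from (2.1). □

## 4. THE SINGULAR PART

For a general $BV$ function, neither part of the Lebesgue decomposition is closed. The estimate (3.4) forces both to be closed.

**Proposition 3.** *If $u$ is a minimizer, then $\nabla u\,dx$ and $D^su$ are closed.*

*Proof.* Fix an open set $U\Subset\Omega$ and $M>2c_0$. Let $\chi$ be smooth, with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. Put $\omega^i_\delta=\chi(\mu_\delta/M)\,du^i_\delta$. Then
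$$d\omega_\delta^i=\chi'(\mu_\delta/M)\,\frac{\mu_\delta}{M}\;d\mu_\delta\wedge\Lambda^i_\delta .$$
The identity $d(du^i_\delta)=0$ reads $\int d\rho_\delta(x-y)\wedge\Lambda^i(y)\,d\mu(y)=0$. Hence
$$(d\mu_\delta\wedge\Lambda_\delta^i)(x)=\int d\rho_\delta(x-y)\wedge\big(\Lambda^i_\delta(x)-\Lambda^i(y)\big)\,d\mu(y).$$
By the Cauchy–Schwarz inequality, its norm is at most
$$C\delta^{-1}V_\delta(x)^{1/2}\big(\delta^{-n}\mu(B_\delta(x))\big)^{1/2}.$$
With $N_\delta=U\cap\{M\le\mu_\delta\le2M\}$, Lemma 3 now gives
$$\Big(\int_U|d\omega_\delta^i|\,dx\Big)^2\le C\int_{N_\delta}\delta^{-n}\mu(B_\delta(x))\,dx,\tag{4.1}$$
where $C$ does not depend on $M$ or $\delta$.

Since $|N_\delta|\le\mu(\Omega)/M$, the contribution of $\mu^a$ to the right-hand side is at most a constant times
$$\epsilon(M)=\sup\{\mu^a(A):|A|\le\mu(\Omega)/M\},$$
which tends to zero as $M\to\infty$. The contribution of $\mu^s$ is
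$$C\int\big|\{\xi\in B_1:y+\delta\xi\in N_\delta\}\big|\,d\mu^s(y).$$
For $\mu^s$-almost every $y$ we have $r^{-n}\mu(B_r(y))\to\infty$ as $r\to0$. Since $\rho>0$ in $B_1$, this implies $\mu_\delta(y+\delta\xi)\to\infty$ for every $\xi\in B_1$. By dominated convergence, this contribution tends to zero with $\delta$.

The forms $\omega^i_\delta$ are bounded and converge almost everywhere to $\chi(|\nabla u|/M)\nabla u^i$. By (4.1), the curl of this limit is a measure on $U$ of mass at most $C\epsilon(M)^{1/2}$. Letting $M\to\infty$ shows that $\nabla u\,dx$ is closed. Then so is $D^su=Du-\nabla u\,dx$. □

By Lemma 1,
$$\mathcal K:=\Big\{\varphi\in\mathcal C:\int\varphi=0,\ |D\varphi|(\Omega)=1\Big\}=\Big\{\varphi:\int\varphi=0,\ |D\varphi|(\Omega)\le1,\ \int\eta\cdot\varphi=1\Big\}.$$
This set, possibly empty, is convex and compact in $L^1$.

A *step* is a function
$$\varphi=\frac{e}{\operatorname{Per}(E)}\Big(1_E-\frac{|E|}{|\Omega|}\Big),\qquad e\in\mathbb R^m,\quad|e|=1,\quad0<\operatorname{Per}(E)<\infty.\tag{4.2}$$
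Its *edge* is $\Gamma_\varphi=\operatorname{spt}D\varphi\subset\Omega$. We denote by $\Sigma$ the set of extreme points of $\mathcal K$ which are steps. For $\varphi\in\Sigma$, Lemma 1 gives
$$0=\operatorname{Per}(E)-\int_E\eta\cdot e\le\operatorname{Per}(F)-\int_F\eta\cdot e\quad\text{for all }F\subset\Omega.\tag{4.3}$$

**Lemma 4.** *Let $\varphi$ be an extreme point of $\mathcal K$. If $\theta$ is a bounded scalar Borel function and $\theta D\varphi$ is closed, then $\theta$ is constant $|D\varphi|$-almost everywhere.*

*Proof.* After an affine change we have $1/3\le\theta\le2/3$. By Proposition 1.1, $\theta D\varphi=D\varphi_1$ for some $\varphi_1$ of mean zero. Put $\varphi_2=\varphi-\varphi_1$. Then $|D\varphi_1|+|D\varphi_2|=|D\varphi|$, so $\mathcal F_1(\varphi_1)+\mathcal F_1(\varphi_2)=0$. Both functions therefore lie in $\mathcal C$, and $\varphi$ is a proper convex combination of their normalizations. Hence $\varphi_1$ is a multiple of $\varphi$. □

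**Proposition 4.** *An extreme point $\varphi$ of $\mathcal K$ with singular gradient is a step.*

*Proof.* We use the notation of Section 2 for $\varphi$. Let $Q$ be a $2\times2$ minor, regarded as a quadratic form. By Alberti's theorem $Q(\Lambda)=0$ $\mu$-almost everywhere. Therefore
$$\mu_\delta(x)\,Q(\Lambda_\delta(x))=-\int Q\big(\Lambda(y)-\Lambda_\delta(x)\big)\rho_\delta(x-y)\,d\mu(y),$$
and $|Q(\nabla\varphi_\delta)|\le\mu_\delta V_\delta$. By (3.3) and (3.4) with $c_0=0$,
$$\int_U|d\varphi^i_\delta\wedge d\varphi^j_\delta|\,dx\le C\delta\qquad(U\Subset\Omega).\tag{4.4}$$

Since $C_0(\mathbb R^m)$ is separable, there is a sequence $\delta\to0$ along which $\psi(\varphi_\delta)*\rho_\delta$ converges weakly-$*$ in $L^\infty(\mu)$ for every $\psi\in C_0(\mathbb R^m)$. Call the limit $\theta_\psi$. For $\zeta\in C_c(\Omega)$,
$$\int\zeta\,\psi(\varphi_\delta)\nabla\varphi_\delta\,dx=\int\big(\zeta\psi(\varphi_\delta)\big)*\rho_\delta\,dD\varphi\ \longrightarrow\ \int\zeta\,\theta_\psi\,dD\varphi.\tag{4.5}$$
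If $\psi\in C_c^1$, then $d(\psi(\varphi_\delta)\,d\varphi_\delta^j)\to0$ in $L^1_{loc}$ by (4.4). So $\theta_\psi D\varphi$ is closed, and $\theta_\psi$ is constant by Lemma 4. By the Riesz theorem there is a finite measure $\pi$ on $\mathbb R^m$ with $\theta_\psi=\int\psi\,d\pi$.

Let $\Psi\in C_c^\infty(\mathbb R^m)$. Applying (4.5) to its partial derivatives gives
$$D(\Psi(\varphi))=D(b\cdot\varphi),\qquad b=\int\nabla\Psi\,d\pi .$$
Thus $\Psi(y)-b\cdot y$ is constant on the essential range of $\varphi$.

Let $y\ne y'$ belong to that range, and let $\pi'$ be the uniform probability measure on the segment $[y,y']$. Then
$$\int\nabla\Psi\cdot(y-y')\,d\pi=\Psi(y)-\Psi(y')=\int\nabla\Psi\cdot(y-y')\,d\pi'$$
for every $\Psi$. The finite measure $\pi-\pi'$ is therefore invariant under translations in the direction $y-y'$, so it vanishes. Hence $\pi$ determines the pair $\{y,y'\}$, and $\varphi$ takes exactly two values. □

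**Theorem 1.** *Every minimizer $u$, and in particular every solution to (P), has the form*
$$u=w+\int_{\mathcal K}\varphi\,d\sigma(\varphi).\tag{4.6}$$
*Here $w\in W^{1,1}(\Omega;\mathbb R^m)$ is a minimizer of $\mathcal F$ with $\nabla w=\nabla u$, and $\sigma$ is a finite non-negative measure concentrated on the set of steps $\Sigma$. Moreover,*
$$D^su=\int D\varphi\,d\sigma,\qquad|D^su|=\int|D\varphi|\,d\sigma .$$

*Proof.* By Propositions 3 and 1.1, $u=w+v$ with $Dv=D^su$ and $\int v=0$. We have $\mathcal F(u)=\mathcal F(w)+\mathcal F_1(v)$. By Lemma 1, $w$ is a minimizer and $v\in\mathcal C$.

If $v=0$, take $\sigma=0$. Otherwise Choquet's theorem gives $v=\int\varphi\,d\sigma$, where $\sigma$ is concentrated on the extreme points of $\mathcal K$ and has mass $|Dv|(\Omega)$. In the inequality $|Dv|\le\int|D\varphi|\,d\sigma$, both measures have the same total mass, so they are equal. Consequently, for $\sigma$-almost every $\varphi$, the measure $D\varphi$ is concentrated on a Lebesgue null set that carries $Dv$. Proposition 4 completes the proof. □

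## 5. THE ABSOLUTELY CONTINUOUS PART

We now show that $w$ is continuous. The proof combines the Bernstein-type identity for radial integrands (cf. Uhlenbeck [21]) with a mean value argument modelled on that of Michael and Simon [16]. Since minimizers need not be unique, we first construct a smooth approximation of a prescribed one. Perturbations with this purpose also appear in [5].

**Lemma 5.** *Let $w\in W^{1,1}$ be a minimizer, let $B\Subset\Omega$ be a ball, and put $c_1=2c_0+1$. There are functions $f_j=\hat f_j+p_j$ and maps $u_j\in C^2(B)\cap W^{3,2}_{loc}(B)$ with the following properties, where $W_j=|\nabla u_j|$.*

1. *The functions $\hat f_j$ and $p_j$ are smooth, even, convex, and zero at $0$. For $t\ge2$,*
$$1-c_1/t\le\hat f_j'\le1,\qquad t\hat f_j'-\hat f_j\le c_1,\qquad t\hat f_j''\le c_1,\qquad tp_j''\le p_j'.$$
2. *We have $\operatorname{div}(f_j'(W_j)\nabla u_j/W_j)=-\eta_j$, where $|\eta_j|\le C$ and $\nabla\eta_j:\nabla u_j\le CW_j$, with $C$ independent of $j$.*
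3. *$\nabla u_j\to\nabla w$ in $L^1(B)$ and almost everywhere, and $W_jp_j'(W_j)\to0$ in $L^1(B)$.*

*Proof.* Choose $w_k\in C^\infty(\bar B)$ with $w_k\to w$ in $W^{1,1}(B)$, $\nabla w_k\to\nabla w$ almost everywhere, and $|\nabla w_k|\le G\in L^1(B)$. Put
$$\Phi(t)=\sum_{i\ge1}\Big(\sqrt{N_i^2+t^2}-N_i\Big),$$
with $N_i\ge2^i$ so large that $\Phi(G)\in L^1(B)$. This function is smooth, strictly convex and superlinear. It satisfies $\Phi''\le1$, $t\Phi''\le\Phi'$ and $t\Phi'\le2\Phi$ for $t\ge0$.

Set
$$\kappa_j=\frac1{1+\|\nabla w_j\|_\infty},\qquad d_j=\|w-w_j\|_{L^1(B)}+\frac1j,\qquad\varepsilon_j=\kappa_j\sqrt{d_j}.$$
Choose $k=k(j)\ge j$ with $\|w_k-w\|_{W^{1,1}(B)}\le\kappa_jd_j$. Then choose $\tau_j>0$ with $\tau_j\int_B|\nabla w_k|^2\le\kappa_jd_j$, and put $p_j=\varepsilon_j\Phi+\tau_jt^2$.

Mollify the even extension of $f$ at a scale less than $1$ and subtract the value at $0$. For a small enough scale this gives $\hat f_j$ with $|\hat f_j-f|\le\min(1,\kappa_jd_j)$. Property 1 follows from (F) and $\hat f_j\le t\hat f_j'$.

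Let $\Theta(y)=\sqrt{1+|y|^2}-1$, and let $u_j$ minimize
$$\int_B\big(f_j(|\nabla u|)-\eta\cdot u+\kappa_j\Theta(u-w_j)\big)dx\quad\text{over }w_k+H_0^1(B).$$
The Euler equation holds with $\eta_j=\eta-\kappa_j\nabla\Theta(u_j-w_j)$. It is a uniformly elliptic system with radial structure and bounded right-hand side, so its solution has a locally Hölder continuous gradient [20, 21]. Then $\eta_j$ is locally Lipschitz, and linear theory gives the stated regularity. The bounds in property 2 follow from $|\nabla\Theta|\le1$, $0\le\nabla^2\Theta\le I$ and $\kappa_j|\nabla w_j|\le1$.

Now compare $u_j$ with $w_k$. Also compare $w$ with the function equal to $w+u_j-w_k$ in $B$ and to $w$ elsewhere. Adding the two inequalities gives
$$\int_Bp_j(W_j)+\kappa_j\int_B\Theta(u_j-w_j)\le\varepsilon_j\int_B\Phi(|\nabla w_k|)+C\kappa_jd_j .$$
The right-hand side tends to zero and $tp_j'\le2p_j$, so $W_jp_j'(W_j)\to0$ in $L^1$. Division by $\kappa_j$ shows that $u_j\to w$ in $L^1$. Division by $\varepsilon_j$ shows that
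$$\limsup_j\int_B\Phi(W_j)\le\int_B\Phi(|\nabla w|).$$
Thus $\nabla u_j\rightharpoonup\nabla w$ in $L^1$, and these integrals converge. Weak $L^1$ convergence together with convergence of a strictly convex integral implies strong convergence [23]. We pass to a subsequence converging almost everywhere. □

**Theorem 2.** *Every minimizer $w\in W^{1,1}(\Omega;\mathbb R^m)$, in particular the function $w$ in (4.6), is continuous in $\Omega$.*

*Proof.* Fix $x\in\Omega$ and $R\le1$ with $B=B_{2R}(x)\Subset\Omega$. By (3.2) and the Poincaré inequality, it suffices to prove
$$\lim_{r\to0}\ r^{1-n}\int_{B_r(x)}|\nabla w|\,dy=0.\tag{5.1}$$
We use Lemma 5 and drop the index $j$ until the last step. Fix $M\ge4c_1$. Constants do not depend on $j$, $M$ or $r$.

*Step 1: two identities.* On $\{W>0\}$ put
$$\Lambda_k=\partial_ku/W,\qquad P_{kl}=\Lambda_k\cdot\Lambda_l,\qquad\Pi=I-P,\qquad\mathbb A=f'(W)\Pi+Wf''(W)P .$$
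Then $0\le\Pi\le I$ and $\operatorname{tr}\Pi=n-1$. The symmetry of second derivatives gives
$$W(\partial_k\Lambda_l-\partial_l\Lambda_k)=\Lambda_k\,\partial_lW-\Lambda_l\,\partial_kW.$$
Multiplying by $\Lambda_k$ and summing over $k$, and separately taking squared norms, we find
$$W\sum_k\Lambda_k\cdot\partial_k\Lambda_l=(\Pi\nabla W)_l,\qquad2W^2|\nabla\Lambda|^2\ge\Pi\nabla W\cdot\nabla W.$$
The first relation shows that $\sum_k\partial_ku\cdot\partial_k(f'\Lambda_l)=(\mathbb A\nabla W)_l$.

Differentiate the Euler equation in direction $k$, multiply by $\partial_ku$ and sum over $k$. This gives
$$\operatorname{div}(\mathbb A\nabla W)=f''|\nabla W|^2+Wf'|\nabla\Lambda|^2-\nabla\eta:\nabla u\ \ge\ \frac{\mathbb A\nabla W\cdot\nabla W}{2W}-CW .$$
Let $q(t)=(M/t)^{1/2}$ for $t>M$ and $q(t)=0$ otherwise. For $t>M$ we have $q'=-q/(2t)$, and at $M$ the function jumps upwards. Approximating the jump by increasing ramps, we obtain in the sense of distributions
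$$\operatorname{div}\big(q(W)\mathbb A\nabla W\big)\ge-CW1_{\{W>M\}}.\tag{5.2}$$

Multiplying the Euler equation itself by $\partial_ku$ gives $\operatorname{div}(fI-Wf'P)=(\nabla u)^T\eta$. Equivalently,
$$\operatorname{div}(Wf'\Pi)=Wf''\nabla W+(\nabla u)^T\eta.\tag{5.3}$$

*Step 2: the field in (5.2) as a divergence.* Define functions which vanish for $t\le M$ and are given for $t>M$ by
$$g(t)=\int_M^tq(s)\Big(\frac1s-\frac{f''(s)}{f'(s)}\Big)ds,\qquad A(t)=tf'(t)g(t),\qquad A_0(t)=\int_M^t(q-g)\,sf''\,ds .$$
Put $S=A(W)\Pi+A_0(W)I$. From (5.3),
$$\operatorname{div}S=q\,(f'-Wf'')\Pi\nabla W+qWf''\nabla W+g(\nabla u)^T\eta=q\,\mathbb A\nabla W+g(\nabla u)^T\eta.\tag{5.4}$$

We estimate the coefficients for $t>M$. Write $g=2(1-\sqrt{M/t})-b$, where $b=\int_M^tqf''/f'\ge0$. Lemma 5 gives $\hat f'\ge1/2$ and $tf''\le2c_1f'$. Hence $|g|\le C$. Also
$$b\le\log\frac{f'(t)}{f'(M)}\le p'(t)+\frac{2c_1}M,\qquad2t\big(1-\sqrt{M/t}\big)\ge t-M.$$
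Inserting these bounds in $A=t\hat f'g+tp'g$, and using $\int_0^tsf''\,ds=tf'-f$, we get
$$\tfrac14(t-M)-C(1+tp')\le A\le2t+2tp',\qquad|A_0|\le C(1+tp').\tag{5.5}$$
In particular, with $A_+=\max(A,0)$,
$$|S-A_+(W)\Pi|\le C(1+Wp'(W))1_{\{W>M\}}.$$
By (5.2) and (5.4), every non-negative $\zeta\in C^{1,1}_c(B)$ therefore satisfies
$$-\int A_+(W)\,\Pi:\nabla^2\zeta\le C\int_{\{W>M\}}\Big((1+Wp'(W))|\nabla^2\zeta|+W(\zeta+|\nabla\zeta|)\Big).\tag{5.6}$$

*Step 3: a mean value inequality.* Let $0<r<R$ and $s=|y-x|$. Take
$$\zeta(y)=\int_s^\infty t\,\omega(t)\,dt,\qquad\omega(t)=\big(\max(t,r)^{1-n}-R^{1-n}\big)_+ .$$
Since $\omega'\le0$, $\Pi\le I$ and $\operatorname{tr}\Pi=n-1$,
$$-\Pi:\nabla^2\zeta\ge(n-1)\omega+s\omega'=(n-1)\big(r^{1-n}1_{B_r(x)}-R^{1-n}1_{B_R(x)}\big).$$
Moreover $|\nabla^2\zeta|\le Cs^{1-n}$ and $\zeta+|\nabla\zeta|\le2s^{2-n}$. For fixed $r$, the function $\zeta$ and these derivatives are bounded. We may thus let $j\to\infty$ in (5.6), using (5.5) and Lemma 5.3. The result is
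$$r^{1-n}\int_{B_r(x)}(|\nabla w|-M)_+\le C\int_{B_R(x)\cap\{|\nabla w|\ge M\}}\Big(s^{1-n}+\big(R^{1-n}+s^{2-n}\big)|\nabla w|\Big)dy.$$

By (3.3) and a sum over dyadic annuli, the last integrand is integrable over $B_R(x)$. Hence the right-hand side, which does not depend on $r$, tends to zero as $M\to\infty$. Since $r^{1-n}\int_{B_r}M\,dy=CMr$, we obtain (5.1) by letting first $r\to0$ and then $M\to\infty$. □

## 6. THE EDGES OF A SOLUTION

**Proposition 5.** *Let $\varphi\in\Sigma$. Then $\Gamma_\varphi$ is connected, and every minimizer $w\in W^{1,1}$ is constant on $\Gamma_\varphi$.*

*Proof.* If $\theta$ is the indicator function of a relatively open and closed part of $\Gamma_\varphi$, then $\theta D\varphi$ is closed. So Lemma 4 gives connectedness.

We use the notation of Section 2 for the minimizer $w+\varphi$, so that $\mu^a=|Dw|$ and $\mu^s=|D\varphi|$. Since $\Lambda^i\wedge\Lambda^j=0$ $\mu^s$-almost everywhere,
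$$dw^i_\delta\wedge d\varphi^j_\delta(x)=\iint\big(\Lambda^i(y)-\Lambda^i(y')\big)\wedge\Lambda^j(y')\,\rho_\delta(x-y)\rho_\delta(x-y')\,d\mu^a(y)\,d\mu^s(y').$$
By (2.2), its norm is at most $C(\mu_\delta V_\delta\,\mu^a_\delta\mu^s_\delta)^{1/2}$. For $U\Subset\Omega$, (3.3) and (3.4) give
$$\int_{U\cap\{\mu_\delta\ge2c_0\}}|dw^i_\delta\wedge d\varphi^j_\delta|\,dx\le C\Big(\int_U\mu_\delta^a\cdot\delta\mu^s_\delta\,dx\Big)^{1/2}.$$
This tends to zero, because $\mu^a_\delta$ converges in $L^1$, while $\delta\mu^s_\delta$ is bounded and tends to zero almost everywhere. On the rest of $U$ the integrand is at most $C\mu^a_\delta\mu^s_\delta$, which is bounded there and tends to zero almost everywhere.

Thus $d(\arctan(w^i_\delta)\,d\varphi^j_\delta)\to0$ in $L^1_{loc}$. Since $w$ is continuous, $\arctan(w^i)D\varphi$ is closed. Lemma 4 and continuity show that $w^i$ is constant on $\Gamma_\varphi$. □

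**Proposition 6.** *Let $n\le7$. Then distinct elements of $\Sigma$ have disjoint edges.*

*Proof.* Let $\varphi_1,\varphi_2\in\Sigma$ be given by $(e_1,E_1)$ and $(e_2,E_2)$. Their edges $\Gamma_1,\Gamma_2$ are $C^2$ hypersurfaces, by (4.3) and Proposition 1.5. Suppose $x\in\Gamma_1\cap\Gamma_2$, and let $\nu_1,\nu_2$ be the inner normals at $x$.

Suppose first that $\nu_1\ne\pm\nu_2$. Near $x$ the edges then cross in a manifold of dimension $n-2$. Consider $e_11_{E_1}+e_21_{E_2}\in\mathcal C$. Near $x$, the values of its $\Lambda$ on the two edges are a fixed distance apart. At points within $\delta/2$ of the intersection, each edge contributes at least $c/\delta$ to $\mu_\delta$. By (2.2) and (3.3), $V_\delta\ge c/\delta$ on a set of measure at least $c\delta^2$. This contradicts (3.4).

Replacing $(e_2,E_2)$ by $(-e_2,\Omega\setminus E_2)$ does not change $\varphi_2$. So we may assume $\nu_1=\nu_2$. Near $x$, the sets $E_i$ are epigraphs of functions $\gamma_i$ over the common tangent plane, with $\gamma_i=O(|y|^2)$ and $\nabla\gamma_i=O(|y|)$.

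Using a cut-off function, modify $\gamma_2$ in $\{|y|<2r\}$ so that it equals $\gamma_1$ in $\{|y|<r\}$. The resulting set $E_2'$ differs from $E_2$ by $O(r^{n+1})$ in perimeter and in measure. On the common part of the two edges, the jump of the sum has size $|e_1+e_2|$. Therefore
$$0\le\mathcal F_1(e_11_{E_1}+e_21_{E_2'})\le Cr^{n+1}-c\,(2-|e_1+e_2|)\,r^{n-1}.$$
Letting $r\to0$ gives $e_1=e_2$.

Now $E_1$ and $E_2$ minimize the same functional in (4.3). By the submodularity of the perimeter, so does $E_1\cap E_2$. Hence $\gamma_1$, $\gamma_2$ and $\max(\gamma_1,\gamma_2)$ are $C^2$ solutions of the same prescribed mean curvature equation. As $\eta$ is Lipschitz, each difference $\max(\gamma_1,\gamma_2)-\gamma_i$ solves a linear elliptic equation with bounded coefficients. It is non-negative and vanishes at the origin, so it vanishes nearby by the strong maximum principle [11, Sect. 3.2].

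Thus $\Gamma_1\cap\Gamma_2$ is open and closed in both edges, and $e_1\otimes\nu_1=e_2\otimes\nu_2$ on it. By connectedness the edges coincide, and $\varphi_1=\varphi_2$. □

**Theorem 3.** *Let $2\le n\le7$, and let $u$ be a minimizer, for instance a solution to (P). There are at most countably many pairwise disjoint, connected, relatively closed $C^2$ hypersurfaces $\Gamma_i$ without boundary in $\Omega$, and a representative of $u$, such that:*

1. *$u$ is continuous at every point of $\Omega\setminus\bigcup_i\Gamma_i$.*
2. *At every point of $\Gamma_i$ both one-sided limits of $u$ exist. They are distinct vectors $u_i^+,u_i^-$ which do not depend on the point.*
3. *$\Gamma_i$ has mean curvature $\eta\cdot(u_i^+-u_i^-)/|u_i^+-u_i^-|$, as the boundary of the side on which the limit is $u_i^+$.*

*Proof.* Represent each $\varphi\in\Sigma$ by $\lim_{\delta\to0}\varphi_\delta$. This function is locally constant off $\Gamma_\varphi$. By Lemma 2 it is locally bounded, uniformly in $\varphi$. Define $u$ pointwise by (4.6), with $w$ continuous.

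Let $\varphi_i$ be the atoms of $\sigma$, let $s_i>0$ be their masses, and put $\Gamma_i=\Gamma_{\varphi_i}$. By Proposition 6, a point $x$ lies on at most one edge. If $x\notin\bigcup_i\Gamma_i$, then $\sigma$-almost every $\varphi$ is continuous at $x$. Dominated convergence gives assertion 1.

In the same way, $u-s_i\varphi_i$ is continuous at every point of $\Gamma_i$. It is also constant on $\Gamma_i$. Indeed, $w$ is constant there by Proposition 5, and every other $\varphi\in\Sigma$ is locally constant on the connected set $\Gamma_i$. This proves assertion 2. Assertion 3 follows from (4.3) and Proposition 1.5. □

**Remark 1.** In the plane, every edge is thus a closed curve or runs to $\partial\Omega$ in both directions. Whatever $z$ and $\alpha$ are, a solution to (P) has no junction of edges, no edge that fades out, and no edge along which either colour varies.

**Remark 2.** The proof of Proposition 3 uses only compactly supported variations. In this local form it needs both the Lipschitz condition and a restriction on the norm, even for $m=1$, $n=2$ and $f(t)=t$.

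For $p>2$ let $u=(x_2^{1/p}-x_1)_+$ when $x_2>0$, and $u=0$ otherwise. The continuous unit field
$$\lambda=\frac{(-s,1)}{\sqrt{1+s^2}},\qquad s=p\,(x_2)_+^{1-1/p},$$
satisfies $\lambda\cdot Du=|Du|$. So $u$ is locally minimizing for $\eta=-\operatorname{div}\lambda$, which is Hölder continuous with exponent $1-2/p$. Its jump set is a half-line, and $D^su$ is not closed.

For the anisotropic norm of [18] and $\eta=0$, the same happens with $u=(x_2)_+1_{\{x_1>0\}}$ and $\lambda=(1,1)$.

## 7. DEBLURRING OF COLOUR IMAGES

We finally ask what becomes of the edges of an exact image $u_0$ which are not steps. We use the following condition.

**(N)** There are no unit vector $e$ and set $E$ with $0<\operatorname{Per}(E)<\infty$ such that $\mathcal H^{n-1}$-almost every point of $\Omega\cap\partial^*E$ is a jump point of $u_0$ with $u_0^+-u_0^-$ parallel to $e$.

**Theorem 4.** *Assume (F) and (K), and let $K$ be injective. Let $u_0\in BV(\Omega;\mathbb R^m)$ satisfy (N) and have no Cantor part, and suppose that $\operatorname{rank}\nabla u_0\ne1$ almost everywhere. Let $u_k$ solve (P) with data $z_k$ and parameter $\alpha_k$, where*
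$$\alpha_k\to0,\qquad\|z_k-Ku_0\|^2/\alpha_k\to0 .$$
*Then $u_k\to u_0$ in $L^1$ and*
$$|D^su_k|(\Omega)\to0.$$

*Proof.* The first assertion is standard (cf. [1]). Comparison with $u_0$ gives $\limsup J(u_k)\le J(u_0)$ and $Ku_k\to Ku_0$. By the Poincaré inequality and injectivity, $u_k$ is bounded in $BV$ and converges to $u_0$ in $L^1$.

Write $u_k=w_k+v_k$ with $v_k=\int\varphi\,d\sigma_k$, as in Theorem 1. All steps belong to the $L^1$-compact set
$$\mathcal T=\Big\{e\,s:\ |e|=1,\ s\in BV(\Omega;\mathbb R),\ \int s=0,\ |Ds|(\Omega)\le1\Big\}.$$
The masses $\sigma_k(\mathcal T)=|D^su_k|(\Omega)$ are bounded. It suffices to show that every weak limit $\sigma$ of a subsequence of $\sigma_k$ is zero.

Along such a subsequence, $v_k\to v=\int\varphi\,d\sigma$ weakly in $L^1$, and strongly by compactness. Since $J(u_k)=J(w_k)+\sigma_k(\mathcal T)$, lower semicontinuity gives
$$J(u_0)\ge J(u_0-v)+\sigma(\mathcal T).\tag{7.1}$$

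Define a Borel field $\lambda$ everywhere in $\Omega$ as follows.

- On the jump set of $u_0$, with normal $\nu$, let $\lambda=(u_0^+-u_0^-)\otimes\nu/|u_0^+-u_0^-|$.
- At other points where a fixed Borel representative of $\nabla u_0$ has rank at least two, let $\lambda=f'(|\nabla u_0|)\nabla u_0/|\nabla u_0|$.
- Elsewhere let $\lambda=0$.

By our hypotheses, $\lambda$ attains the supremum in (3.1) for $u_0$. Hence $J(u_0-v)\ge J(u_0)-\int\lambda:dDv$. With (7.1) this gives
$$\int_{\mathcal T}\Big(1-\int_\Omega\lambda:dD\varphi\Big)d\sigma(\varphi)\le0 .$$

The integrand is non-negative. If $\sigma\ne0$, there is therefore $\varphi=es\in\mathcal T$ with $|Ds|(\Omega)=1$ and $\lambda=e\otimes Ds/|Ds|$ almost everywhere with respect to $|Ds|$. But $\lambda$ has rank one only on the jump set of $u_0$. So $|Ds|$ is concentrated on the jump points where $u_0^+-u_0^-$ is parallel to $e$. By the coarea formula, some set $E=\{s>t\}$ violates (N). □

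**Remark 3.** Let $\Omega$ be a disc divided into three sectors, on which $u_0$ takes three non-collinear constant values. A set $E$ as in (N) would be a union of sectors. Its boundary would contain two of the three radii, and the jumps across these are not parallel. So Theorem 4 applies. Although $Du_0$ is purely singular, the continuous parts $w_k$ alone converge to $u_0$, and they carry all of its variation in the limit.

Theorem 4 is asymptotic, and does not assert that $D^su_k=0$ for finite $k$. Under a symmetry assumption the singular part vanishes exactly.

**Proposition 7 (Rotating hue).** *Let $n=m=2$, let $\Omega$ be the unit disc, and let $K$ be convolution with a radial Gaussian, with $Y=L^2(\Omega;\mathbb R^2)$. Suppose $z(Rx)=Rz(x)$ for all rotations $R$. Then, for every $\alpha>0$, the solution to (P) is continuous and belongs to $W^{1,1}$.*

*Proof.* The operator $K$ is injective, so the solution is unique. Hence $\eta(Rx)=R\eta(x)$, and rotations permute the edges of the elements of $\Sigma$. By Proposition 6, $R\Gamma=\Gamma$ whenever such an edge $\Gamma$ meets $R\Gamma$.

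The function $|x|$ attains its minimum on $\Gamma$. If the minimum is zero, every $R\Gamma$ meets $\Gamma$. Otherwise there are distinct points of $\Gamma$ with equal modulus arbitrarily near the minimum point, so arbitrarily small non-trivial rotations preserve $\Gamma$. In both cases $\Gamma$ is invariant under all rotations, and is therefore a centred circle.

Then $\int_E\eta=0$ by symmetry, which contradicts (4.3). Thus $\Sigma=\emptyset$, and Theorems 1 and 2 apply. □

This covers, for example, the exactly blurred data of the discontinuous image $u_0(x)=x\,1_{\{|x|<1/2\}}$.
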